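# Time variation can make online gradient flow chaotic unless the landscape splits into convex and submodular parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time variation can carry an online gradient method from a spurious local minimum to a global one. We determine when it can instead make the method chaotic. We consider smooth landscapes, bounded below and of at most polynomial growth, that have a nondegenerate local minimum and are translated over time. Suppose the landscape splits, over orthogonal subspaces, into a convex function and a function that is submodular with respect to some cone. Then, under every motion of bounded speed, the mean sensitivity to the initial point grows at most linearly. Every other landscape admits a smooth motion with periodic velocity that produces a strange attractor, with positive Lyapunov exponent on a set of initial points of positive volume. We also give conditions under which one periodic motion makes solutions jump between two minimum trajectories in every possible order. The results apply to the Ackley function and to rank-one matrix factorization.

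## I. Introduction

Consider the online optimization problem
$$\min_{x\in\mathbb R^n} f(x-z(t)),\qquad t\ge 0,$$
where $f$ is a possibly nonconvex landscape and $z(t)$ describes the motion of the data. Proximal local search with inertia $\alpha>0$ has the continuous-time model
$$\dot x(t)=-\frac1\alpha\nabla f(x(t)-z(t)).\tag{ODE}$$
Each local minimum $a_i$ of $f$ gives a minimum trajectory $h_i(t)=a_i+z(t)$.

Ding, Lavaei and Arcak [1] found conditions under which a solution jumps from one minimum trajectory to another and then tracks it. Their simulations also show solutions that track no minimum trajectory, and their theory does not describe this regime. Without motion, $f$ decreases along solutions, which rules out complicated recurrence. With motion, this argument is lost. We therefore ask: **For which landscapes can time variation make the online gradient flow chaotic?**

### A. Motivating example

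**Example 1.** Take the quartic $\bar f(y)=\frac14y^4+\frac23y^3-\frac12y^2-2y$ of [1], and couple it to a second variable in two ways, with $\epsilon>0$:
$$f_A(x)=\bar f(x_1)+\tfrac12(x_2-\epsilon x_1)^2,\qquad f_B(x)=\bar f(x_1)+\tfrac12(1+\epsilon x_1^2)x_2^2 .$$
Each function has exactly three critical points: a spurious minimum, a saddle and a global minimum.

For $f_A$, no motion produces a positive Lyapunov exponent on a set of positive area, however large $\epsilon$ is. For $f_B$, some periodic motion does, however small $\epsilon$ is. Under another periodic motion of $f_B$, every infinite sequence of the labels "spurious" and "global" is the itinerary of some solution.

### B. Our contributions

Theorems 1 and 2 answer the question by a necessary and sufficient condition on the Hessian of $f$. Convexity and submodularity with respect to a cone each prevent chaos on sets of positive volume, and nothing else does. When the condition fails, we obtain strange attractors, exponential sensitivity and stable cycles of every length. No genericity assumption is needed. Theorem 3 shows that the irregular behavior can consist of full jumps between minimum trajectories.

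### C. Related work

**Time-varying nonconvex optimization:** The papers [1] and [2] give sufficient conditions on the landscape and its motion for escaping spurious trajectories. We fix the landscape and consider all motions.

**Systems that cannot be chaotic:** Contractive systems entrain to periodic inputs [3], and strongly monotone systems have no observable chaos [4]–[6]. Theorem 1 is an elementary quantitative statement of the same kind. The main new result is its converse.

**Chaos created by forcing:** Particular systems that converge under constant inputs but behave chaotically under periodic ones appear in [7], [8]. Wang and Young [9] and Ott and Stenlund [10] obtain strange attractors by kicking limit cycles, using shear or a suitably chosen kick. Cheng and Yang [11] obtain horseshoes by switching between non-isochronous planar systems. In our setting the unforced system has no cycles, and the forcing is only a translation. To our knowledge, the gradient systems that such forcing can make chaotic have not been characterized before.

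**Tools:** Strange attractors are supplied by the theorem of Wang and Young [12]. Our rescaling to the quadratic family is modeled on the one used at homoclinic tangencies [13]. The minimal-rank argument and the invariant-cone alternative come from the theory of matrix products [14], [15]. The appendix uses the rank-one criterion for Lie algebras of infinite type [16].

### D. Paper organization

Section II gives the definitions. Section III constructs motions that stretch, fold and contract. Section IV proves the main results, and Section V applies them.

### E. Notation

We write $H(x)=\nabla^2f(x)$, and $\|\cdot\|$ for the Euclidean and operator norms. Smooth means $C^\infty$. Smooth convergence means uniform convergence of each derivative. The letter $c$ denotes positive constants.

## II. Preliminaries and Problem Formulation

### A. Motions and sensitivity

The following is assumed throughout.

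**Assumption 1.** The function $f$ is smooth, bounded below and bounded above by a polynomial. It has a local minimum $a_0$ with $H(a_0)\succ0$.

All our hypotheses are unchanged when $f$ is replaced by $f/\alpha$. The results therefore hold for each $\alpha>0$, and we take $\alpha=1$ in the proofs.

**Definition 1.** A **motion** is a smooth curve $z$ with bounded velocity. It has **period $T$ and drift $d$** if $z(t+T)=z(t)+d$ for all $t$. It is **periodic** if in addition $d=0$.

Let $\Phi_t(x)$ be the solution of (ODE) with $\Phi_0(x)=x$. For a motion with period $T$ and drift $d$, the **period map** $P=\Phi_T-d$ satisfies $\Phi_{jT}=P^j+jd$. For any motion, the Lyapunov exponent with sampling time $T$ is
$$\Lambda_T(x)=\limsup_{j\to\infty}\frac1{jT}\log\|D\Phi_{jT}(x)\|.$$

**Lemma 1.** For every motion, solutions exist for all $t\geq0$, and $\|\Phi_t(x)\|\le c(1+t)$ uniformly for $x$ in a bounded set.

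*Proof.* Along a solution, $\frac{d}{dt}f(x-z)\le-\frac12\|\dot x\|^2+\frac12\|\dot z\|^2$. Since $f$ is bounded below, $\int_0^t\|\dot x\|^2\le c(1+t)$. Apply the Cauchy–Schwarz inequality. ∎

### B. Tame and wild landscapes

A cone $C$ is **proper** if it is closed and convex, has nonempty interior and contains no line. Its dual cone is denoted by $C^*$.

**Definition 2.** A function is **cone-submodular** if, for some proper cone $C$, its Hessian satisfies
$$\eta^\top H(x)\xi\le0\quad\text{for all }x\text{ and all }\xi\in C,\ \eta\in C^*\text{ with }\eta^\top\xi=0.\tag{1}$$

For the nonnegative orthant, this is ordinary submodularity: $\partial_i\partial_jf\le0$ for $i\ne j$. By [17], condition (1) is equivalent to
$$e^{-tH(x)}C\subseteq C\quad\text{for all }x\text{ and all }t\ge0.\tag{2}$$

**Definition 3.** The landscape $f$ is **tame** if there is an orthogonal decomposition $\mathbb R^n=V_1\oplus V_2$ such that $f(x)=f_1(x')+f_2(x'')$, with $f_1$ convex on $V_1$ and $f_2$ cone-submodular on $V_2$. Either subspace may be trivial.

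It is **indecomposable** if its Hessians have no common invariant subspace other than $0$ and $\mathbb R^n$. It is **wild** if it is indecomposable, nonconvex and not cone-submodular.

Every function of one variable is cone-submodular. Hence a wild landscape has $n\ge2$, and, being indecomposable, it is not quadratic.

**Lemma 2.** If $f$ is not tame, then $f(x)=f_1(x')+f_2(x'')$ for an orthogonal decomposition in which $f_1$ is wild. The second summand may be absent. Each summand satisfies Assumption 1.

*Proof.* The Hessians are symmetric, so $\mathbb R^n$ is an orthogonal sum of minimal common invariant subspaces. Mixed second derivatives between different subspaces vanish. Thus $f$ is a sum of indecomposable functions on these subspaces, each satisfying Assumption 1. Suppose none is wild. Grouping the convex summands, and taking the product of the cones of the others, shows that $f$ is tame. ∎

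## III. Change of variables

In this section $f$ is wild. Following the idea of [1], we pass to a moving frame, but we allow the frame to be centered at any point of the landscape.

### A. From words to motions

For $a\in\mathbb R^n$, let
$$X_a(w)=\nabla f(a)-\nabla f(a+w).$$
We use two kinds of maps, and attach to each a vector called its **load**.

- A **letter** $(a,t)$, with duration $t\ge0$, is the time-$t$ map of $X_a$. Its load is $t\nabla f(a)$.
- A **shift** is a map $w\mapsto w+p$. Its duration is zero and its load is $p$.

A **word** $\Theta$ is a finite sequence of letters and shifts. We use the same symbol for their composition, and write $q(\Theta)$ for the sum of their loads. A word without shifts is **pure**. Pure words fix the origin.

The gradient maps a neighborhood of $a_0$ diffeomorphically onto a neighborhood of $0$. Hence every vector is the load of a letter of positive duration with $a$ near $a_0$.

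**Lemma 3.** A word $\Theta$ of total duration $T>0$ is a smooth limit, on compact sets, of period maps of motions with period $T$ and drift $-q(\Theta)$. For a smooth family of words with fixed durations, the convergence is also smooth in the parameter.

*Proof.* Define a reference point $\bar x$ starting at $0$. During a letter $(a,t)$, put $\dot{\bar x}=-\nabla f(a)$ and $z=\bar x-a$. At a shift by $p$, let $\bar x$ jump by $-p$. Then $w=x-\bar x$ solves $\dot w=X_a(w)$ during the letter and jumps by $p$ at the shift. In particular, letters are defined everywhere by Lemma 1, and
$$x(T)=\Theta(x(0))-q(\Theta).$$

Extend $z$ by $z(t+T)=z(t)-q(\Theta)$ and mollify it in time. This preserves the period and the drift. The mollified curves and their parameter derivatives stay bounded on $[0,T]$ and converge in $L^1$. Gronwall's inequality, applied to (ODE) and its variational equations, gives the claim. ∎

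### B. Stretching and contracting

The derivative at $0$ of a pure word has the form
$$e^{-t_NH(a_N)}\cdots e^{-t_1H(a_1)}.\tag{3}$$
Let $\mathcal S$ be the semigroup of these matrices, and let $\mathcal S_0$ consist of those that come from pure words of zero load. Reversing a word transposes (3), so both semigroups are closed under transposition.

Allowing all real $t_i$ gives a connected Lie group $G$, whose Lie algebra $\mathfrak g$ is generated by the Hessians. This group acts irreducibly on $\mathbb R^n$.

**Lemma 4.** A homogeneous polynomial that vanishes on $\mathcal S_0$ vanishes on $G$. In particular, for finitely many nonzero vectors $\xi_i,\eta_i$, some $g\in\mathcal S_0$ satisfies $\eta_i^\top g\xi_i\ne0$ for all $i$.

*Proof.* Let $G_0$ be the group of products (3) with real times satisfying $\sum t_i\nabla f(a_i)=0$. Any list $a_1,\dots,a_N$ can be extended by one point so that this linear equation has a solution with all $t_i>0$. By analyticity on its solution space, the polynomial vanishes on $G_0$. Moreover, $G_0$ contains the commutator subgroup $[G,G]$. It therefore suffices to show that $G\subseteq\mathbb R_{>0}[G,G]$.

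The algebra $\mathfrak g$ is closed under transposition. Let $\mathfrak z$ be the orthogonal complement of $[\mathfrak g,\mathfrak g]$ in $\mathfrak g$ for the Frobenius inner product. The identity $\langle[X,Z],Y\rangle=\langle Z,[X^\top,Y]\rangle$ shows that $\mathfrak z$ is central. The $\mathfrak z$-component of $H(a)$ is symmetric and commutes with every Hessian, so it is scalar by indecomposability. Hence $e^{tH(a)}\in\mathbb R_{>0}[G,G]$, as required.

By irreducibility, each $g\mapsto\eta_i^\top g\xi_i$ is a nonzero analytic function on the connected group $G$. So is their product, which gives the last assertion. ∎

**Lemma 5.** There are pure words $\mathcal A$ and $\mathcal B$ whose derivatives at $0$ are symmetric positive definite, with simple largest eigenvalues $\mu>1$ and $\beta<1$ respectively, and with $q(\mathcal B)=0$. If $f$ has a critical point where $H$ has a negative eigenvalue, we can also take $q(\mathcal A)=0$.

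*Proof.* Let $\Sigma$ be the closure of $\mathbb R_{>0}\mathcal S_0$. For nonzero $M\in\Sigma$, the powers of $M^\top M/\|M\|^2$ converge to an orthogonal projector in $\Sigma$. Let $\Pi\in\Sigma$ be a nonzero orthogonal projector of least rank $r$. Minimality forces
$$M^\top M=\tfrac1r\operatorname{tr}(M^\top M)\,\Pi,\qquad M=\Pi g\Pi,\tag{4}$$
for every $g\in\mathcal S_0$. By Lemma 4, (4) holds for every $g$ in the closure of $\mathbb R_{>0}G$.

Choose a point $a$ where $\tau=\nabla^3f(a)\neq0$. Let the unit vector $\xi$ maximize $\tau(\xi,\xi,\xi)$, with maximum $m>0$. The first- and second-order optimality conditions on the sphere give
$$\tau(\xi,\xi,\cdot)=m\xi^\top,\qquad \tau(\xi,w,w)\le \tfrac m2\|w\|^2\quad\text{for }w\perp\xi.$$
Thus $m$ is the simple largest eigenvalue of $\partial_\xi H(a)\in\mathfrak g$. Exponentiating shows that $\xi\xi^\top$ lies in the closure of $\mathbb R_{>0}G$. Choose $g_1\in G$ with $\Pi g_1\xi\ne0$, and apply (4) to $g=g_1\xi\xi^\top g_1^\top$. This gives $r=1$.

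Now take any $a$, put $E=e^{-H(a)}$, and let $Q=\lim_j(E/\|E\|)^j$. By Lemma 4, $Qg_2\Pi$ has rank one for some $g_2\in\mathcal S_0$. Approximating $\Pi$ within $\mathbb R_{>0}\mathcal S_0$, we find $g_3\in\mathcal S_0$ such that $Qg_3$ has a simple, positive largest singular value. For large $j$ the same is true of $M_j=E^jg_3$, and $\|M_j\|/\|E\|^j$ has a positive limit.

The matrix $M_j^\top M_j$ is the derivative of a pure word of load $2j\nabla f(a)$. Taking $a=a_0$ gives $\mathcal B$. Taking a point where $H(a)$ has a negative eigenvalue gives $\mathcal A$. ∎

Fix any two words with the properties in Lemma 5. Let $v$ and $u$ be unit eigenvectors for $\mu$ and $\beta$, respectively. The next lemma is a version of the classical Poincaré and Koenigs limits.

**Lemma 6.** There are $\rho>0$, a smooth real function $K$ on $\{\|w\|\le\rho\}$ and a smooth curve $W:\mathbb R\to\mathbb R^n$ such that
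$$\beta^{-m}\mathcal B^m(w)\to K(w)u,\qquad \mathcal A^k(\mu^{-k}w)\to W(v^\top w).\tag{5}$$
The first convergence is smooth on the $\rho$-ball, and the second on every compact set. Moreover,
$$K(0)=0,\quad\nabla K(0)=u,\quad W(0)=0,\quad W'(0)=v,\quad\mathcal A(W(s))=W(\mu s).$$
For each approximating map in (5), the ratio of its Jacobian determinants at two points of the $\rho$-ball is bounded independently of $m$ and $k$.

*Proof.* The first map is $\Gamma_{m-1}\circ\dots\circ\Gamma_0$, with $\Gamma_j(w)=\beta^{-j-1}\mathcal B(\beta^jw)$. The second is $\Gamma_0\circ\dots\circ\Gamma_{k-1}$, with $\Gamma_j(w)=\mu^j\mathcal A(\mu^{-j-1}w)$. In both cases $\Gamma_j(0)=0$, and on the unit ball
$$\|\Gamma_j-L\|_{C^r}\le c_r\theta^j$$
for some $\theta<1$. Here $L=D\Gamma_j(0)$ has norm one, and its powers converge to $uu^\top$ or $vv^\top$, respectively.

Take $\rho\le\prod_j(1+c_1\theta^j)^{-1}$. All partial compositions then map the $\rho$-ball into the unit ball, with uniformly bounded Lipschitz constants. Once derivatives of order below $r$ are bounded, composing with $\Gamma_j$ changes a bound $b$ on the $r$-th derivative to at most $(1+c_1\theta^j)b+c\theta^j$. Hence derivatives of every order are uniformly bounded.

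Replacing all factors with $j\ge J$ by $L$ changes either composition by $O(\theta^J)$. Since the powers of $L$ converge, both sequences converge uniformly, and therefore smoothly. The same comparison shows that the first limit takes values in $\mathbb Ru$ and that the second depends only on $v^\top w$.

The identity
$$\mathcal A^k(\mu^{-k}w)=\mathcal A^i\big(\mathcal A^{k-i}(\mu^{-(k-i)}\mu^{-i}w)\big)$$
extends the second limit to all compact sets and gives $\mathcal A(W(s))=W(\mu s)$. The values and derivatives at $0$ follow by passing to the limit. Finally, $\log(\det D\Gamma_j/\det L)=O(\theta^j)$, which is summable. ∎

**Lemma 7.** Let $\Psi$ be a word that maps a compact set $U$ into the $\rho$-ball. There is $\kappa_0\ne0$ such that, for every $\kappa\in\kappa_0\mu^{\mathbb Z}$, the family
$$w\mapsto W\big(p+\kappa K(\Psi(w))\big)\tag{6}$$
is a smooth limit of families of words, for $w\in U$ and $p$ in any compact interval. These words begin with $\Psi$ and end with $\mathcal A$. Their durations and loads do not depend on $p$, and their loads are multiples of $q(\mathcal A)$.

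*Proof.* Choose $t>0$ and a smooth curve $a(\delta)$, defined for small $\delta$, with
$$t\nabla f(a(\delta))=-q(\Psi)-\delta v.$$
Let $\mathcal C_\delta$ be the letter $(a(\delta),t)$ followed by a fixed pure word of zero load. By Lemma 4, we can choose that word so that $\gamma_0=v^\top D\mathcal C_0(0)u\ne0$.

Choose $k,m\to\infty$ with $\mu^k\beta^m\to\nu>0$. This is possible because the product can be kept in $[\beta,1]$. Adding a fixed integer to $k$ multiplies $\nu$ by any desired power of $\mu$. Put $\delta=\mu^{-k}p$ and
$$\Theta_p(w)=\mathcal A^k\big(\mathcal C_\delta(\mathcal B^m(\Psi(w)))+\delta v\big).$$
This word has load $kq(\mathcal A)$. Since $\mathcal C_\delta(0)=0$, the argument of $\mathcal A^k$, multiplied by $\mu^k$, converges smoothly to
$$\nu K(\Psi(w))\,D\mathcal C_0(0)u+pv.$$
Lemma 6 now gives (6) with $\kappa=\gamma_0\nu$. ∎

### C. Folding

Along the curve $W$, the map (6) acts by $s\mapsto p+\kappa K(\Psi(W(s)))$. The central step is to give this scalar map a nondegenerate turning point.

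**Lemma 8.** There is a pure word $\Psi$ such that $\phi=K\circ\Psi\circ W$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''(0)\ne0$.

*Proof.* For a pure word with $g=D\Psi(0)$, we have $\phi(0)=0$ and $\phi'(0)=u^\top gv$.

*Step 1: $u^\top gv$ takes both signs on $\mathcal S$.* Otherwise, the closed convex cone $C$ generated by $\mathcal Sv$ lies in a half-space. It is invariant under $\mathcal S$. Its span and $C\cap(-C)$ are therefore invariant under all Hessians, so they equal $\mathbb R^n$ and $0$, respectively. Thus $C$ is proper and satisfies (2), contrary to wildness.

*Step 2: a zero in the interior of the reachable set.* The 2-jets at $0$ of local diffeomorphisms fixing $0$ form a Lie group. Let $\mathfrak h$ be the Lie algebra generated by the 2-jets of the fields $X_a$, and let $J$ be the corresponding connected subgroup. The linear parts of its elements form $G$.

The jets of pure words form a semigroup $J^+\subseteq J$. Shrinking durations shows that $J^+$ is path connected. Krener's theorem [18] states that, for a bracket-generating family of vector fields, every neighborhood of the initial point contains interior points of the set reachable in positive time. Hence the interior of $J^+$ in $J$ accumulates at the identity.

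Join two jets with opposite signs of $u^\top gv$ by a path in $J^+$. Multiply this path by an interior point so close to the identity that the signs at its ends persist. The new path lies in the interior of $J^+$. It therefore contains an interior point $\sigma$ whose linear part $g$ satisfies $u^\top gv=0$.

*Step 3: changing the second derivative.* Let $\mathcal N$ be the space of homogeneous quadratic fields in $\mathfrak h$. By Lemma 10 in the appendix, its complexification contains $(\omega^\top w)^2b$ for some nonzero $\omega,b\in\mathbb C^n$. Conjugation by $J$ preserves $\mathcal N$, so the complexification also contains
$$(\omega^\top Mw)^2M^{-1}b\qquad\text{for every }M\in G.$$
By irreducibility, neither of the analytic functions $\omega^\top Mv$ and $u^\top gM^{-1}b$ vanishes identically on $G$. Choose $M$ where both are nonzero. Taking a real or imaginary part gives $Y\in\mathcal N$ with $u^\top gY(v)\ne0$.

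For all small $\epsilon$, the jet $\sigma\circ(\mathrm{id}+\epsilon Y)$ belongs to $J^+$. It still has $\phi'(0)=0$, while $\phi''(0)$ changes by $2\epsilon\,u^\top gY(v)$. Some choice of $\epsilon$ therefore gives $\phi''(0)\ne0$. ∎

**Proposition 1.** For every $\varepsilon>0$, there are a smooth chart $\chi(s,y)$, with $s\in\mathbb R$ and $y\in\mathbb R^{n-1}$, and a smooth family of motions $z_\lambda$ with a common period and drift, such that the maps $\chi^{-1}\circ P_\lambda\circ\chi$ are within $\varepsilon$ of
$$(s,y)\mapsto(\lambda-s^2+y_1,\ 0)\tag{7}$$
in the $C^3$ norm on $\{0\le\lambda\le6,\ |s|\le4,\ \|y\|\le1\}$. The ratio of their Jacobian determinants at any two points is bounded independently of $\varepsilon$ and $\lambda$. The drift is zero if $q(\mathcal A)=0$.

*Proof.* Take $\Psi$ from Lemma 8, and put $\gamma=\phi''(0)/2$. The vector $\eta=\nabla(K\circ\Psi)(0)=D\Psi(0)^\top u$ is nonzero and orthogonal to $v$. Choose a linear isomorphism $E:\mathbb R^{n-1}\to v^\perp$ with $\eta^\top Ey=-\gamma y_1$.

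For large $|\kappa|$ as in Lemma 7, set
$$\epsilon=-\frac1{\kappa\gamma},\qquad p=\epsilon\lambda,\qquad\chi(s,y)=W(\epsilon s)+\epsilon^2Ey.$$
Then $\chi$ is a chart on $\{|s|\le20,\ \|y\|\le2\}$. Taylor's formula gives, in $C^3$,
$$K(\Psi(\chi(s,y)))=\gamma\epsilon^2(s^2-y_1)+O(|\epsilon|^3).$$
In this chart, (6) is therefore $(\lambda-s^2+y_1+O(|\epsilon|),0)$. Fix $|\kappa|$ large enough, and apply Lemmas 7 and 3.

In the words $\Theta_p$, the map $\mathcal A^k$ is evaluated at points $\mu^{-k}w$ with $w=O(|\epsilon|)$. Lemma 6 thus bounds the determinant ratios of $\mathcal A^k$ and $\mathcal B^m$. Those of $\Psi$, $\mathcal C_\delta$ and $\chi$ are uniformly bounded as well. Sufficiently fine mollification changes the bound by at most a factor of two. ∎

## IV. Main results

### A. Tame landscapes

**Theorem 1 (Absence of observable chaos).** Let $f$ be tame. For every motion and every ball $B$, there is a constant $c$ such that
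$$\int_B\|D\Phi_t(x)\|\,dx\le c(1+t)\qquad\text{for all }t\geq0.$$
Consequently, for each $T>0$, we have $\Lambda_T(x)\le0$ for almost every $x$.

*Proof.* The flow is the product of the flows of the two summands. For the convex summand, its derivative has norm at most one. We may therefore assume that $f$ satisfies (2). Then $D\Phi_t(x)$ preserves $C$, since it is a limit of products (3).

Fix $\xi\in\operatorname{int}C$ and $\eta\in\operatorname{int}C^*$. Suppose that $MC\subseteq C$ and $\eta^\top M\xi=0$. Then $M\xi=0$, so $\pm Mw\in C$ for all small $w$, and $M=0$. By compactness, it follows that $\|M\|\le c\,\eta^\top M\xi$ for every $M$ preserving $C$. Hence
$$\|D\Phi_t(x)\|\le c\,\partial_\xi\big(\eta^\top\Phi_t(x)\big).$$
Integrate over $B$, and use the divergence theorem and Lemma 1.

Markov's inequality and the Borel–Cantelli lemma now show that, for almost every $x$, $\|D\Phi_{jT}(x)\|\le j^3$ for all large $j$. ∎

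### B. All other landscapes

We use two standard tools. The first is the topological horseshoe.

**Lemma 9.** Let $\mathbb D\subset\mathbb R^{n-1}$ be a closed ball, and let $I_1,I_2\subset[-S,S]$ be disjoint compact intervals. Put $Q=[-S,S]\times\mathbb D$ and $Q_i=I_i\times\mathbb D$. Suppose a continuous map $F:Q_1\cup Q_2\to\mathbb R\times\mathbb D$ sends one end face of each $Q_i$ into $\{s<-S\}$ and the other into $\{s>S\}$.

Call a path in $Q$ joining its end faces a crossing. For any $i_0,\dots,i_{j-1}\in\{1,2\}$, every crossing has a subpath whose $l$-th image lies in $Q_{i_l}$ for $l<j$, and whose $j$-th image is a crossing. Every infinite itinerary is realized by some point.

*Proof.* Restrict the path to a subpath in $Q_{i_0}$ joining the end faces of $Q_{i_0}$. Its image contains a crossing. Repeat the argument. For an infinite itinerary, intersect the resulting nested compact parameter intervals. ∎

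The second tool concerns **SRB measures**. These are invariant probability measures with a positive Lyapunov exponent almost everywhere and with absolutely continuous conditional measures on unstable manifolds. By a strange attractor we mean an attractor carrying such a measure.

**Theorem (Wang and Young [12]).** *Let $I$ be a compact interval, let $\mathbb D$ be a closed ball centered at $0$, and let $F_\lambda:I\times\mathbb D\to\operatorname{int}I$ be a $C^3$ family. Put $\varphi_\lambda=F_\lambda(\cdot,0)$. Suppose that, at $\lambda=\lambda^*$:*

1. *$\varphi_{\lambda^*}$ is a Misiurewicz map;*
2. *each critical value has a different $\lambda$-derivative from its continuation, namely the nearby point that keeps the same itinerary;*
3. *$\nabla_yF_{\lambda^*}(\hat s,0)\ne0$ at each critical point $\hat s$.*

*Then every family of embeddings of $I\times\mathbb D$ into itself that is sufficiently close to $(F_\lambda,0)$, in $C^3$ jointly in the point and the parameter, has an SRB measure for a set of parameters of positive measure.*

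For a quadratic polynomial, condition 1 holds if an iterate of the critical point is a repelling fixed point; see [12], [19]. Some formulations of the theory also require bounded ratios of Jacobian determinants [10, Section 4]. Proposition 1 provides this too.

**Theorem 2 (Chaos).** Suppose that $f$ is not tame. Each of the following properties holds for some motion with a period $T$ and a drift.

- **(a)** The period map has a compactly supported SRB measure, and $\Lambda_T>0$ on a set of positive Lebesgue measure.
- **(b)** For some ball $B$, we have $\int_B\|D\Phi_{jT}(x)\|\,dx\ge c\,2^j$ for all $j$.
- **(c)** For any prescribed $N\geq1$, the period map has an attracting cycle of least period $N$.

If $f$ is wild and has a critical point where $H$ has a negative eigenvalue, these motions can be chosen periodic.

*Proof.* By Lemma 2, we may move only the wild summand and leave the other at rest. The local minimum of the other summand is then an attracting fixed point, and (a)–(c) pass to the product. We therefore assume that $f$ is wild and use Proposition 1. The last assertion follows from Lemma 5.

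(a) Take $I=[-1.7,1.7]$, $\mathbb D=\{\|y\|\le0.1\}$ and $\lambda\in[1.5,1.58]$. Then $F_\lambda=\lambda-s^2+y_1$ takes values in $\operatorname{int}I$, and condition 3 holds.

The fixed point $s_\lambda=(\sqrt{1+4\lambda}-1)/2$ of $\varphi_\lambda$ is repelling. The function $\lambda-\lambda^2+s_\lambda$ changes sign on the parameter interval, so it has a zero $\lambda^*$. At that parameter, $\varphi^2(0)=-s_{\lambda^*}$ and $\varphi^3(0)=s_{\lambda^*}$. This gives condition 1.

The critical value is $\lambda$, and its continuation is $\sqrt{\lambda+s_\lambda}$. At $\lambda^*$, the latter has derivative
$$\frac{1+(1+4\lambda^*)^{-1/2}}{2\lambda^*}<1.$$
This gives condition 2. For small $\varepsilon$, the period maps of Proposition 1 embed $I\times\mathbb D$ into its interior. Some of them therefore have SRB measures.

In the chart, their derivatives are uniformly close to bounded matrices of rank one, so they contract two-dimensional areas. Thus all Lyapunov exponents other than the first are negative. For an SRB measure without zero exponents, the stable manifolds of typical points fill a set of positive volume, and the forward exponents are constant along these manifolds [20], [21]. This proves (a).

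(b) Take $\lambda=6$, $S=4$, $\mathbb D=\{\|y\|\le1\}$, $I_1=[-4,-\frac12]$ and $I_2=[\frac12,4]$. The first component of (7) is at least $4.75$ when $|s|=\frac12$, and at most $-9$ when $|s|=4$. Hence Lemma 9 applies for small $\varepsilon$.

For each $y\in\mathbb D$, the segment $[-4,4]\times\{y\}$ has $2^j$ disjoint subsegments whose $j$-th images are crossings. The curve $s\mapsto P^j(\chi(s,y))$ therefore has length at least $c\,2^j$. Integration over $y$ gives (b).

(c) For every $N$, there is $\lambda\in[0,2]$ for which $0$ has least period $N$ under $s\mapsto\lambda-s^2$; see [22]. The corresponding cycle of (7) has all multipliers equal to zero. It persists as an attracting cycle of least period $N$ under $C^1$-small perturbations. ∎

Together, Theorems 1 and 2 show that **some motion produces a positive Lyapunov exponent on a set of positive volume if and only if $f$ is not tame.**

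### C. Perpetual jumping

The attractors constructed above may be small. We next obtain irregular behavior on the scale of the distance between two minima.

**Theorem 3 (Jumping in every order).** Let $f$ be wild and not invariant under any nonzero translation. Let $a_*$ be a nondegenerate critical point with exactly one negative Hessian eigenvalue. Suppose that the two branches of its unstable manifold under $-\nabla f$ converge to distinct local minima $a_1$ and $a_2$.

Then, for every $r>0$, there is a periodic motion, of some period $T$, with the following property. For every sequence $i_0,i_1,\ldots\in\{1,2\}$, some solution of (ODE) satisfies
$$\|x(jT)-h_{i_j}(jT)\|<r\qquad\text{for all }j\ge0.$$

*Proof.* Take $\mathcal A$ to be the letter $(a_*,1)$. It has the properties in Lemma 5 and has zero load. The relation $\mathcal A(W(s))=W(\mu s)$ shows that $W$ is an injective immersion and that $a_*+W$ parametrizes the unstable manifold. Choose $s_1,s_2$ of opposite signs with $\|a_*+W(s_i)-a_i\|<r$.

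*Step 1: words can bring any two points arbitrarily close to the origin.* Shift the first point to $0$, and let $w$ be the image of the second. Suppose that the infimum of $\|\Theta(w)\|$ over pure words is positive. Let $w_*\neq0$ be a limit point of a minimizing sequence of images. By continuity, no letter decreases $\|w_*\|$. Hence $w_*^\top X_a(w_*)\ge0$, that is,
$$\partial_{w_*}f(a+w_*)\le\partial_{w_*}f(a)\qquad\text{for all }a.$$
Integration shows that $j\mapsto f(a+jw_*)$ is concave on $\mathbb Z$. It is bounded below, so it is constant. This makes $f$ invariant under translation by $w_*$, a contradiction.

*Step 2: folding the two points together.* By Step 1, there are words $\Theta_l$ beginning with $\mathcal A$ such that $\Theta_l(W(s_i))\to0$ for $i=1,2$. Along a subsequence, the unit tangents of $\Theta_l\circ W$ at $s_i$ converge to vectors $\xi_i$. Lemma 4 gives a pure word with derivative $g$ such that $u^\top g\xi_i\ne0$ for both $i$.

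Let $\Psi_1$ be $\Theta_l$ followed by this word, with $l$ large. Then $\psi=K\circ\Psi_1\circ W$ is defined near both $s_i$, and $\psi'(s_i)\neq0$.

Let $\Psi$ and $\phi$ be as in Lemma 8. Choose a small $\kappa_1$ allowed by Lemma 7 for $\Psi_1$. Choose a small $p_1$ such that the numbers $r_i=p_1+\kappa_1\psi(s_i)$ are nonzero and satisfy $\phi(r_1)=\phi(r_2)$. This is immediate if $\psi(s_1)=\psi(s_2)$. Otherwise, place them on opposite sides of the turning point and use the intermediate value theorem. The function
$$\vartheta(s)=\phi(p_1+\kappa_1\psi(s))$$
then satisfies $\vartheta(s_1)=\vartheta(s_2)$ and $\vartheta'(s_i)\ne0$.

*Step 3: stretching.* Fix $S>\max_i|s_i|$. Choose small disjoint compact intervals $I_i\subset[-S,S]$ around $s_i$, on which $\vartheta$ is strictly monotone and $\|a_*+W-a_i\|<r$.

Apply first the map (6) for $(\Psi_1,\kappa_1,p_1)$, and then the map (6) for $(\Psi,\kappa_2,-\kappa_2\vartheta(s_1))$. The composition is defined near $W(I_1\cup I_2)$, takes values on the curve $W$, and sends $W(s)$ to
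$$W\big(\kappa_2(\vartheta(s)-\vartheta(s_1))\big).$$
For large $|\kappa_2|$, the endpoints of each $I_i$ are sent to opposite sides of $[-S,S]$.

Take a tubular chart along a compact arc of $W$ whose interior contains $W([-S,S])$ and these images. For a sufficiently small transverse ball $\mathbb D$, the composition satisfies Lemma 9 in this chart. So does every sufficiently close map. By Lemmas 7 and 3, one such map is the period map $P$ of a periodic motion.

The approximating word has zero load and begins and ends with $(a_*,1)$. Hence the motion equals $-a_*$ near every time $jT$, and
$$x(jT)-z(jT)=a_*+P^j(x(0)).$$
Lemma 9 completes the proof. ∎

### D. Discussion

**Checking the condition:** The following test is often enough.

**Corollary 1.** Let $n\ge2$ and let $f$ be nonconvex. Suppose that, for every orthonormal pair $\xi,\eta$, there is a point $x$ with $\eta^\top H(x)\xi>0$. Then $f$ is wild. For $n=2$, every landscape that is not tame satisfies these hypotheses.

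*Proof.* A nontrivial invariant subspace would give an orthonormal pair with $\eta^\top H\xi\equiv0$. A cone satisfying (1) would give one with $\eta^\top H\xi\le0$ everywhere: take a unit boundary vector and a supporting functional at it.

Conversely, let $n=2$. If an orthonormal pair satisfies $\eta^\top H\xi\le0$ everywhere, then (1) holds for the quadrant that it generates. ∎

**Scope:** The criterion does not depend on $\alpha$, although the constructed motions do. These motions may be fast and have long periods, and we do not claim that they are typical. Theorem 1 does not exclude complicated behavior on a set of measure zero.

## V. Examples

**Example 1 (continued).** Since $\partial_1\partial_2f_A=-\epsilon$, the landscape $f_A$ is tame.

For the orthonormal frame at angle $\theta$, the mixed derivative of a planar function is
$$H_{12}\cos2\theta-\tfrac12(H_{11}-H_{22})\sin2\theta.\tag{8}$$
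For $f_B$ on the line $x_1=0$, we have $H_{12}=0$ and $H_{11}-H_{22}=\epsilon x_2^2-2$. Thus (8) takes both signs when $\sin2\theta\ne0$. When $\sin2\theta=0$, it takes both signs because $H_{12}=2\epsilon x_1x_2$.

Hence $f_B$ is wild. Its saddle $(-1,0)$ joins the spurious minimum $(-2,0)$ to the global minimum $(1,0)$. Theorems 2 and 3 therefore apply with periodic motions.

**Example 2 (Ackley function).** Consider, without its constraint, the benchmark objective of [1]. Up to a constant, it is
$$f(x)=-20e^{-\sqrt{\|x\|^2/2+10^{-4}}}+f_0(x),\qquad f_0(x)=-\tfrac12e^{(\cos2\pi x_1+\cos2\pi x_2)/2}.$$
At $(\frac14,\pm\frac14)$, the Hessian of $f_0$ has equal diagonal entries and off-diagonal entry $\mp\pi^2/2$. At $(\frac12,0)$ and $(0,\frac12)$, it equals $\pm\operatorname{diag}(-\pi^2,\pi^2)$. So (8) takes both signs for $f_0$ in every frame.

The first term of $f$ and its derivatives vanish at infinity. These signs therefore persist at distant integer translates, as does the saddle $(\frac12,0)$ with its connections to the two neighboring minima. Since $f$ has a unique global minimum, it has no translation symmetry. Theorems 2 and 3 apply with periodic motions.

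**Example 3 (Matrix factorization).** Let $n\geq2$, $x_*\neq0$ and $f(x)=\frac14\|xx^\top-x_*x_*^\top\|_F^2$. Its only local minima are the nondegenerate global minima $\pm x_*$. Its Hessian is
$$H(x)=\|x\|^2I+2xx^\top-x_*x_*^\top .$$
Taking $x=t(\xi+\eta)$ with $t$ large verifies Corollary 1. The origin is a critical point with a negative Hessian eigenvalue. Thus periodic motions create strange attractors, and arbitrarily many stable periodic solutions, although the problem never has a spurious local minimum.

## VI. Conclusion

For translated landscapes satisfying Assumption 1, online gradient flow is free of observable chaos under every motion exactly when the landscape splits into a convex part and a cone-submodular part. Absence of spurious minima does not give this protection. We have not determined how slow a chaotic motion can be, whether the drift in Theorem 2 can always be removed, or what the criterion becomes under nonlinear constraints.

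## Appendix

**Lemma 10.** Let $f$ be wild, and let $\mathfrak h$ and $\mathcal N$ be as in the proof of Lemma 8. There are nonzero $\omega,b\in\mathbb C^n$ such that $(\omega^\top w)^2b\in\mathcal N+i\mathcal N$.

*Proof.* Let $\mathfrak L$ be the space of smooth complex vector fields $Y$ such that, for every $a$, the 2-jet at $0$ of $Y(a+\cdot)-Y(a)$ lies in $\mathfrak h+i\mathfrak h$. It contains $\nabla f$ and the constant fields. It is closed under translations and, by differentiation in $a$, under partial derivatives.

It is also a Lie algebra. By translation, it suffices to check the defining condition for $[Y,Z]$ at $a=0$. There it follows from
$$[Y,Z]=\partial_{Y(0)}Z-\partial_{Z(0)}Y+[Y-Y(0),Z-Z(0)].$$

*Step 1: $\mathfrak L$ is infinite-dimensional.* Suppose otherwise. The translates of $f$ and the constants then span a finite-dimensional complex space $\mathcal E$, because their gradients lie in $\mathfrak L$. This space is closed under differentiation and conjugation.

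Decompose $\mathcal E$ into joint generalized eigenspaces of the partial derivatives. Each consists of polynomial multiples of an exponential $e^{\nu^\top x}$ and contains that exponential. All elements of $\mathcal E$ have polynomial growth, so every such $\nu$ is purely imaginary.

Suppose that some $\nu\ne0$ occurs. Rotate coordinates so that $\nu^\top x=i\sigma x_1$ with $\sigma>0$. Then $\mathfrak L$ contains $Z_\pm=e^{\pm i\sigma x_1}\partial_1$. For $l\ge2$, the $l$-th component of $[Z_\pm,Y]$ is $Z_\pm Y_l$. Thus the $l$-th components of elements of $\mathfrak L$ form a finite-dimensional space $U$ invariant under $\partial_1$, $Z_+$ and $Z_-$.

These three operators span a copy of $\mathfrak{sl}_2(\mathbb C)$, with standard diagonal element $2\partial_1/(i\sigma)$. Hence $\partial_1$ is diagonalizable on $U$, with eigenvalues $i\sigma k$ for real $k$. If $k>0$ occurred, repeated application of $Z_+$ would give nonzero eigenfunctions for all of $k+1,k+2,\ldots$, which is impossible. Using $Z_-$ excludes $k<0$. Therefore $\partial_1U=0$. In particular, $\partial_1\partial_lf=0$ for all $l\ge2$, contrary to indecomposability.

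Thus $f$ is a polynomial. It is bounded below and not quadratic, so its degree $\ell$ is at least four. Let $f_\ell$ be its leading form, and let $\xi$ maximize $|f_\ell|$ on the unit sphere. The fields $\xi$ and $\nabla f_\ell$ are tangent to the line $\mathbb R\xi$. On this line they are $\partial_s$ and a nonzero multiple of $s^{\ell-1}\partial_s$, which generate $s^j\partial_s$ for every $j\geq0$.

Consequently, $\xi$ and $\nabla f_\ell$ have nonzero iterated brackets of arbitrarily high degree. These are the leading terms of the same brackets of $\xi$ and $\nabla f$. This contradicts finite dimensionality.

*Step 2: leading terms of every degree occur.* Let $\mathcal M_j$ be the space of degree-$j$ Taylor terms at $0$ of those $Y\in\mathfrak L$ whose lower-order terms vanish. The space $\mathcal M=\bigoplus_j\mathcal M_j$ is closed under partial derivatives, and $\mathcal M_2\subseteq\mathcal N+i\mathcal N$.

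Suppose that $\mathcal M_j=0$ for some $j$. By translation invariance, the $j$-th derivative of each $Y\in\mathfrak L$ at each point is then a fixed linear function of its $(j-1)$-jet there. Along every ray from $0$, this is a linear differential equation for that jet. Hence $Y$ is determined by its $(j-1)$-jet at $0$, contradicting Step 1.

*Step 3: extracting a field of rank one.* Let $R=\mathbb C[\zeta_1,\dots,\zeta_n]$. Pair $p\in R^n$ with a polynomial field $Y$ by
$$\langle p,Y\rangle=\sum_l\big(p_l(\partial)Y_l\big)(0).$$
This pairing is nondegenerate in each degree. The annihilator $\mathcal I$ of $\mathcal M$ is a graded $R$-submodule, since $\mathcal M$ is graded and closed under derivatives.

Suppose that $\{p(\omega):p\in\mathcal I\}$ spans $\mathbb C^n$ for every $\omega\ne0$. Then the determinants of $n$-tuples from $\mathcal I$ have no common nonzero root. By the Nullstellensatz, the ideal they generate contains all monomials of sufficiently large degree. By Cramer's rule, that ideal multiplies $R^n$ into $\mathcal I$. Thus $\mathcal M_j=0$ for large $j$, contradicting Step 2.

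There are therefore nonzero $\omega,b$ with $p(\omega)^\top b=0$ for all $p\in\mathcal I$. For homogeneous $p\in\mathcal I$ of degree two,
$$\langle p,(\omega^\top w)^2b\rangle=2p(\omega)^\top b=0.$$
Hence $(\omega^\top w)^2b\in\mathcal M_2$. ∎
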